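# Cost-Independent Squared Formulations of Assignment with Edition Are Exponentially Large or Exponentially Redundant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear sum assignment problem with edition asks for a cheapest transformation of a set of $n$ elements into a set of $m\ge n$ elements by substitutions, removals and insertions. Its usual reduction to a square assignment problem represents one transformation by up to $n!$ permutations. Bougleux and Brun removed this redundancy by giving up square matrices. We ask how much of it can be removed while keeping them. We consider all square matrices in which each feasible permutation represents one fixed transformation, whatever the costs, and every transformation is represented. For large $n$, we prove that such a matrix has more than $2^{n/33}$ rows, or represents some transformation $2^{\Omega(n)}$ times. If all transformations are represented equally often, the second bound becomes $n^{\Omega(n)}$. For $m=O(n)$, these bounds are tight up to the constants in the exponents. The proof also shows that every superconcentrator links some set of inputs to some set of outputs in exponentially many ways.

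## 1 Introduction

The linear sum assignment problem (LSAP) asks for a permutation of minimal cost in a square matrix [3]. Error-tolerant matching leads to the following variant. Let $\mathcal U=\{1,\dots,n\}$ and $\mathcal V=\{1,\dots,m\}$, with $n\le m$.

**Problem 1 (LSAPE [1]).** An *$\epsilon$-assignment* is given by a matching $\mu\subseteq\mathcal U\times\mathcal V$, possibly empty. Its pairs are substitutions, the unmatched elements of $\mathcal U$ are removed, and those of $\mathcal V$ are inserted. Given a non-negative edit cost matrix $\mathbf C$, minimize
$$A_\epsilon(\mu,\mathbf C)=\sum_{(i,j)\in\mu}c_{i,j}+\sum_{i\text{ unmatched}}c_{i,\epsilon}+\sum_{j\text{ unmatched}}c_{\epsilon,j}.$$

Riesen and Bunke [10] write this problem as an LSAP of size $n+m$. After $p$ substitutions, $p$ dummy rows must still be assigned to $p$ dummy columns, so the same $\epsilon$-assignment appears $p!$ times. Bougleux and Brun [1] point out that this completion carries no information. They work with $\epsilon$-assignments directly and adapt the Hungarian algorithm to them. A recent solver also avoids the square expansion [12].

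One may suspect that a better square matrix would have sufficed. To study this question, we keep only the two properties that Lemmas 1 and 2 of [1] establish for the classical matrix.

**Definition 1 (squared formulation).** A *squared formulation* of size $N$ is an $N\times N$ matrix $\mathbf W$ whose entries are either forbidden or arbitrary real functions of $\mathbf C$. A permutation is *feasible* if it uses no forbidden entry. It *represents* $\mu$ if its cost equals $A_\epsilon(\mu,\mathbf C)$ for all $\mathbf C$. We require that

- every feasible permutation represents an $\epsilon$-assignment;
- every $\epsilon$-assignment $\mu$ is represented by a number $R(\mu)\ge1$ of feasible permutations.

The *redundancy* is $R=\max_\mu R(\mu)$. The formulation is *one-to-one* if $R=1$, and *uniform* if $R(\mu)$ does not depend on $\mu$.

A one-to-one formulation would let LSAP methods enumerate $\epsilon$-assignments without repetition. A uniform one lets them count or sample $\epsilon$-assignments without bias. Reductions whose decoding depends on the costs, such as the compact one of [2], are outside Definition 1.

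**Problem 2.** How small can the size and the redundancy of a squared formulation be at the same time?

The closest lower bounds we know do not answer this. Jerrum and Snir [8] and Fiorini and Pashkovich [4] prove exponential bounds for representing assignments by monotone circuits and by paths in a network. A square assignment matrix is more powerful than these models. Grochow [5] bounds monotone projections of the permanent through extension complexity, but the polytope of $\epsilon$-assignments has at most $nm+n+m$ facets. Since a formulation of size $n+m$ exists, any large lower bound must depend on how often solutions are represented.

We solve Problem 2 up to constants in the exponents when $m=O(n)$. The lower bounds hold for all large $n$ and all $m\ge n$.

| Formulations | Lower bound (Theorem 2) | Construction (Proposition 1) |
|---|---|---|
| one-to-one | $N>2^{n/33}$ | $N=m2^n+1$ |
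| of size $N\le2^{n/33}$ | $R\ge2^{\Omega(n)}$ | $R\le2^{O(m)}$, $N=O(m)$ |
| uniform, of size $N\le2^{n/33}$ | $R\ge n^{n/100}$ | $R=n!$, $N=n+m$ |

Section 2 gives the constructions and describes a formulation as a labelled digraph. Section 3 shows that every small formulation contains a network that plays the role of the dummy block. Section 4 shows that any such network has many routings. It combines a path-switching identity, of a kind classical in monomer–dimer theory [7], with the permanent inequality of Schrijver [11] and Gurvits [6].

## 2 Squared Formulations

### 2.1 Three constructions

The following constructions use standard devices and serve to calibrate the lower bounds.

**Proposition 1.** *There exist*

1. *a one-to-one formulation of size $m2^n+1$;*
2. *a formulation of size $O(m)$ and redundancy $2^{O(m)}$;*
3. *a uniform formulation of size $n+m$ and redundancy $n!$.*

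*Proof.* We describe an off-diagonal entry $(u,v)$ as an arc $u\to v$. Entries that are not mentioned are forbidden.

1. Take the node $o=(0,\emptyset)$ and the nodes $(j,S)$ for $j\in\mathcal V$, $S\subseteq\mathcal U$. The arc $(j-1,S)\to(j,S)$ costs $c_{\epsilon,j}$. For $i\notin S$, the arc $(j-1,S)\to(j,S\cup\{i\})$ costs $c_{i,j}$. The arc $(m,S)\to o$ costs $\sum_{i\notin S}c_{i,\epsilon}$. Diagonal entries are $0$, except that of $o$, which is forbidden. A feasible permutation consists of fixed points and one cycle through $o$. These cycles correspond bijectively to $\epsilon$-assignments.

2. By [13, 9] there is a *superconcentrator* with $O(m)$ nodes and arcs. This is an acyclic digraph with $m$ sources $s_j$ and $m$ sinks $r_i$, in which any $p$ sources are joined to any $p$ sinks by $p$ node-disjoint paths. Give its arcs cost $0$, and add arcs $r_i\to s_j$ of cost $c_{i,j}$ for $i\le n$. The diagonal entry is $c_{i,\epsilon}$ at $r_i$ for $i\le n$, is $c_{\epsilon,j}$ at $s_j$, and is $0$ elsewhere. A feasible permutation represents the matching formed by its added arcs. Every matching can be completed, and a completion is a subset of the $O(m)$ original arcs.

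3. Take
$$\begin{pmatrix}(c_{i,j})&\mathbf B\\ \operatorname{diag}(c_{\epsilon,j})&\mathbf 0_{m,n}\end{pmatrix},$$
where the lower left block is forbidden off its diagonal, and all $n$ entries in row $i$ of $\mathbf B$ equal $c_{i,\epsilon}$. Once $p$ substitutions are chosen, the insertions are forced. The remaining $n-p$ upper rows and $p$ lower rows go to the last $n$ columns in $n!$ ways. ∎

### 2.2 Graph form

Cycles and paths in digraphs are directed and simple. A *packing* is a family of node-disjoint cycles. Arcs will carry *labels*, which are matrices, and the label of a walk or packing is the sum over its arcs. We identify a matching with its $0/1$ matrix. A *line* is a row or a column, and a label *meets* a line if it has a non-zero entry there. *Unlabelled* means having label zero.

**Lemma 1.** *A formulation of size $N$ yields a strongly connected digraph $H$ with at most $N^2$ arcs, labelled by non-negative integer $n\times n$ matrices, such that:*

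1. *the label of every packing is a matching;*
2. *every matching $\mu\subseteq\{1,\dots,n\}^2$ is the label of exactly $R(\mu)/d$ packings, for a fixed integer $d\ge1$;*
3. *every line $a$ has a node $g_a$, its* gate, *that lies on every cycle whose label meets $a$.*

*Proof.* Permute the columns of $\mathbf W$ so that the identity represents the empty matching. The allowed off-diagonal entries form a digraph whose packings are the feasible permutations. Delete the arcs that lie on no cycle.

Let $\mathbf E_{i,j}$ be the edit cost matrix with $c_{i,j}=1$ and all other costs zero. Give the arc $u\to v$ the weight $w_{u,v}(\mathbf E_{i,j})-w_{u,u}(\mathbf E_{i,j})$. A packing then weighs $1$ if its matching contains $(i,j)$, and $0$ otherwise. In particular, closed walks have non-negative integer weights.

In each strong component, let $\phi$ be the distance from a fixed root, and add $\phi(u)-\phi(v)$ to the weight of $u\to v$. Cycle weights do not change. The new weight is non-negative, and it is an integer because it is the difference of the weights of two closed walks through the root. Take it as entry $(i,j)$ of the label. Then delete the arcs whose label meets a column $j>n$. This gives 1 and 2 with $d=1$.

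Fix a line $a$, and let $\ell_a(u,v)$ be the sum of the label of $u\to v$ along $a$. The maximal $\ell_a$-weight of a packing is $1$. This is an LSAP with integer weights, so it has an integer optimal dual solution [3]. That is, there are integers $y_u,z_u$ with
$$y_u+z_v\ge\ell_a(u,v)\ \text{ on arcs},\qquad y_u+z_u\ge0,\qquad \sum_u(y_u+z_u)=1 .$$
Let $g_a$ be the only node with $y_u+z_u=1$. Summing the first inequality along a cycle proves 3.

Some cycle has a label containing $(i,j)$, so the gates of row $i$ and column $j$ lie in the same strong component. One component therefore contains all gates and all labelled cycles. We keep only this component, which divides all the counts by the same integer. ∎

A closed walk decomposes into cycles. Hence its label, summed along a line $a$, is at most its number of visits to $g_a$. We write $r_i$ for the gate of row $i$ and $s_j$ for the gate of column $j$. Different lines may share a gate: in Proposition 1(1), the node $o$ lies on every cycle.

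## 3 Structure of Small Formulations

Throughout this section we assume
$$n\ge16,\qquad k=\lfloor n/16\rfloor,\qquad N^2<\binom{k}{\lfloor k/2\rfloor}.\tag{1}$$

### 3.1 Removing one node

The first step adapts the counting argument of [8, 4].

**Lemma 2.** *For every node $v$, some strong component $K_v$ of $H-v$ contains the gates of more than $n-k$ rows and more than $n-k$ columns.*

*Proof.* Let $B$ be the bipartite graph of the pairs $(i,j)$ that occur in the label of a cycle avoiding $v$. We first show that any $k$ rows $I$ and $k$ columns $J$ are joined by an edge of $B$.

Suppose not. Then each of the $k!$ perfect matchings of $I\times J$ is the label of a single cycle through $v$. Choose such a cycle, follow it from $v$, and mark the arc $e$ at which the number of collected pairs first exceeds $k/2$. Let $\alpha$ and $\omega$ be the labels collected before and after $e$. Each has at most $k/2$ pairs.

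Take two such cycles with the same marked arc $e$. The beginning of the first, the arc $e$ and the end of the second form a closed walk that visits $v$ once. In its decomposition, the cycles avoiding $v$ are unlabelled, so the label of the walk is a matching. Thus $\alpha_1$ uses only lines used by $\alpha_2$. By symmetry they use the same lines, and then so do $\omega_1$ and $\omega_2$. An arc is therefore marked by at most $\lfloor k/2\rfloor!^2$ matchings. This requires at least $\binom{k}{\lfloor k/2\rfloor}$ arcs, contrary to (1).

Suppose now that every connected component of $B$ has fewer than $k$ rows. The components can then be split into two groups with at least $k$ rows each. One group has at least $k$ columns, and these have no edge to the rows of the other, which is impossible.

So some component has at least $k$ rows. It misses fewer than $k$ columns, and hence fewer than $k$ rows. The gates of its lines lie in one strong component of $H-v$. ∎

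### 3.2 Separating the gates

For a line $a$, write $K_a=K_{g_a}$ and define:

- $D_a$, consisting of $g_a$ and the nodes that cannot be reached from $K_a$ in $H-g_a$;
- $P_a$, consisting of $g_a$ and the nodes that cannot reach $K_a$ in $H-g_a$.

A walk can enter $D_a$ only at $g_a$, and can leave $P_a$ only from $g_a$. Call $a$ *forward* if every arc whose label meets $a$ has its tail in $D_a$. Call it *backward* if every such arc has its head in $P_a$.

**Lemma 3.** *Every line is forward or backward.*

*Proof.* Otherwise there are arcs $e,e'$, possibly equal, whose labels meet $a$, with the tail of $e$ outside $D_a$ and the head of $e'$ outside $P_a$. Start in $K_a$ and reach the tail of $e$ while avoiding $g_a$. Traverse $e$, then take shortest paths to $g_a$ and from there to the tail of $e'$. Traverse $e'$ and return to the start while avoiding $g_a$. This closed walk visits $g_a$ once, but its label sums to at least $2$ along $a$, a contradiction. ∎

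Reversing all arcs preserves Lemma 1 and exchanges $D_a$ with $P_a$. Below, the indices $i,i'$ denote rows and $j,j'$ denote columns.

**Proposition 2.** *Let $t=\lfloor n/6\rfloor$. After possibly reversing all arcs, there are a set $I$ of $t$ forward rows and a set $J$ of $t$ backward columns such that:*

1. *the sets $D_i$, $i\in I$, are pairwise disjoint, and so are the sets $P_j$, $j\in J$;*
2. *$s_j\notin D_i$ and $r_i\notin P_j$ for all $i\in I$, $j\in J$.*

*Proof.* Call two lines $a,b$ *independent* if $g_a\in K_b$ and $g_b\in K_a$. In this case $D_a\cap D_b=\emptyset$. Indeed, a shortest path from $\{g_a,g_b\}$ to a node $u$ starts at one gate, say $g_a$, and avoids the other, so $u\notin D_b$. Likewise $P_a\cap P_b=\emptyset$. Since some arc carries $(i,j)$, an independent row and column cannot be both forward or both backward.

*Good lines.* By Lemma 2, fewer than $2kn\le n^2/8$ row–column pairs are not independent. Call a line *good* if it is independent of at least $3n/4$ lines of the other kind. More than half of the rows and more than half of the columns are good.

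Two good rows have at least $n/2$ common independent columns, and every good column is independent of a good row. Reverse the arcs if necessary so that one good row is forward. By Lemma 3, all good rows are then forward. Every column independent of a good row is backward, including all good columns.

*Disjointness.* Let $i\ne i'$ be good rows. Among their at least $8k$ common independent columns, two columns $j,j'$ are independent of each other, because each $K_j$ misses the gates of fewer than $k$ columns.

The set $D_i$ consists of the nodes $u$ such that every path from $s_j$ to $u$ contains $r_i$, and similarly for $D_{i'}$. Suppose that $u$ belongs to both. A path from $s_j$ to $u$ contains both gates, say with $r_{i'}$ not earlier than $r_i$. Then every path from $s_j$ to $r_{i'}$ contains $r_i$, and so $D_{i'}\subseteq D_i$.

Take a packing with label $\{(i,j),(i',j')\}$, and let $e,e'$ be the arcs carrying these two pairs. Their tails lie in $D_i$. Their heads lie in the disjoint sets $P_j$ and $P_{j'}$, so $e\ne e'$. Their cycles contain $s_j$ and $s_{j'}$ respectively, which are outside $D_i$. Both cycles therefore pass through $r_i$ and coincide. This cycle meets $D_i$ in a single subpath.

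Suppose that the tail of $e$ comes first on this subpath; the other case is symmetric. From the head of $e$ to the tail of $e'$, the cycle stays in $D_i$ and so avoids $s_j$. It cannot leave $P_j$ from any of these nodes. Hence the head of $e'$ lies in $P_j\cap P_{j'}$, a contradiction.

Thus the sets $D_i$ of good rows are pairwise disjoint. Exchanging rows with columns and reversing the arcs gives the same for the sets $P_j$ of good columns.

*Selection.* Take $3t$ good rows and $3t$ good columns. Let $I$ consist of the $t$ rows whose sets $D_i$ contain the fewest of these columns' gates. Together these sets contain at most $t$ of them. Moreover, each $r_i$ lies in at most one $P_j$. Condition 2 thus excludes at most $2t$ columns, and we choose $J$ among the others. ∎

### 3.3 The completion network

**Definition 2 (completion network).** Consider a loopless digraph with $2t$ distinct *terminals* $r_i$ $(i\in I)$ and $s_j$ $(j\in J)$, where $|I|=|J|=t$. Let $X\subseteq I$ and $Y\subseteq J$ have equal sizes. A *routing* of $(X,Y)$ is a family of node-disjoint paths and cycles, whose paths start exactly at the $s_j$, $j\in Y$, and end exactly at the $r_i$, $i\in X$. Let $f(X,Y)$ be the number of routings.

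The digraph is a *completion network of order $t$* if $f(X,Y)\ge1$ for all such pairs. It is *balanced* if there are positive weights $\lambda$ on the terminals such that
$$f(X,Y)\prod_{i\in X}\lambda_{r_i}\prod_{j\in Y}\lambda_{s_j}$$
does not depend on $(X,Y)$.

A superconcentrator is a completion network, and its routings consist of paths only.

**Proposition 3.** *Under (1), the unlabelled arcs of $H$ form a completion network of order $t=\lfloor n/6\rfloor$ with $f\le R^2$. If the formulation is uniform, this network is balanced.*

*Proof.* Take $I,J$ from Proposition 2. Their $2t$ gates are distinct and serve as terminals. The sets $D_i^\circ=D_i\setminus\{r_i\}$ and $P_j^\circ=P_j\setminus\{s_j\}$ contain no terminal. Fix $(X,Y)$ and put
$$Z=\bigcup_{i\in X}D_i^\circ\cup\bigcup_{j\in Y}P_j^\circ .$$

*Routings.* For $i\in X$, a path of a routing starts outside $D_i$ and ends if it reaches $r_i$. It therefore avoids $D_i^\circ$. A cycle of the routing avoids $r_i$, so it lies inside $D_i^\circ$ or is disjoint from it. The same statements hold for $P_j^\circ$, $j\in Y$. Therefore
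$$f(X,Y)=f_0(X,Y)\,h(Z),\tag{2}$$
where $f_0$ counts the routings that avoid $Z$, and $h(Z)$ counts the unlabelled packings inside $Z$. By Lemma 1, $h(Z)\le R$.

*Packings.* An *$(i,j)$-segment* is a path from $r_i$ to $s_j$ with label $\{(i,j)\}$ and inner nodes in $D_i^\circ\cup P_j^\circ$. Let $\mu$ be a perfect matching of $X\times Y$, and take a packing with label $\mu$.

Start from the arc that carries $(i,j)\in\mu$. Backwards, its cycle stays in $D_i$ until $r_i$. Forwards, it stays in $P_j$ until $s_j$. This gives a subpath from $r_i$ to $s_j$ with no other terminal. These subpaths are node-disjoint and together carry all of $\mu$, so they are segments. Removing their arcs and inner nodes leaves a routing of $(X,Y)$.

Conversely, the segments and the cycles inside $Z$ can be combined with any routing that avoids $Z$. Hence
$$R(\mu)/d=f_0(X,Y)\,h_\mu(Z),\tag{3}$$
where $h_\mu(Z)$ counts the node-disjoint families made of one segment for each pair of $\mu$ and of unlabelled cycles inside $Z$. This gives $1\le f_0\le R$, and by (2), $1\le f\le R^2$.

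*The uniform case.* Partition $Z$ into cells according to membership in the sets $D_i^\circ$ $(i\in I)$ and $P_j^\circ$ $(j\in J)$. A cycle inside $Z$ contains no terminal, so it lies in one cell.

An $(i,j)$-segment contains no terminal other than its ends. It therefore avoids $D_{i'}^\circ$ and $P_{j'}^\circ$ for $i'\ne i$ and $j'\ne j$. Let $Z_{i,j}$ be the part of $D_i^\circ\cup P_j^\circ$ outside all these other sets. For $(i,j)\in\mu$, the sets $Z_{i,j}$ are disjoint unions of cells. Both $h(Z)$ and $h_\mu(Z)$ factor accordingly, and (2) and (3) give
$$R(\mu)/d=f(X,Y)\prod_{(i,j)\in\mu}\gamma_{i,j},\qquad \gamma_{i,j}=\frac{h_{\{(i,j)\}}(Z_{i,j})}{h(Z_{i,j})}>0 .$$

If $R(\mu)$ is constant, the case $|X|=2$ gives $\gamma_{i,j}\gamma_{i',j'}=\gamma_{i,j'}\gamma_{i',j}$. Hence $\gamma_{i,j}=\lambda_{r_i}\lambda_{s_j}$ for some positive $\lambda$, and the network is balanced. ∎

## 4 Counting the Completions

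Consider any completion network of order $t\ge1$, of any size, and let $F=\max f(X,Y)$.

### 4.1 Switching along paths

Build a bipartite graph $G$ with two copies $u^+,u^-$ of each node. It has an edge $u^+v^-$ for each arc $u\to v$, and an edge $u^+u^-$ for each node, which stands for leaving $u$ unused. The terminals of $G$ are the $r_i^+$ and the $s_j^-$.

Routings correspond bijectively to the matchings of $G$ that cover all non-terminals. The uncovered terminals are those indexed by $X$ and $Y$.

For two such matchings $M,M'$, the symmetric difference consists of disjoint cycles and paths. The ends of the paths are the terminals covered by exactly one of the two matchings. *Switching* a path exchanges its $M$-edges and $M'$-edges. This produces another such pair with the same symmetric difference.

**Example 1.** Let $t=2$ and suppose that $F=1$. There are six pairs $(X,Y)$. Hence there are six ordered pairs $(M,M')$ with complementary sets of uncovered terminals. Each has two paths, so switching partitions these six pairs into classes of four, which is impossible. Restricting to four terminals shows that $F\ge2$ whenever $t\ge2$.

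To obtain an exponential bound, we study random pairs. Fix positive weights $\lambda$ on the terminals. Draw $M$ and $M'$ independently, each with probability proportional to the product of the weights of its uncovered terminals.

Let $\sigma_a=1$ if the terminal $a$ is uncovered in $M$, and $\sigma_a=-1$ otherwise. Define $\sigma'_a$ from $M'$ in the same way. For $a\ne b$, let $q_{a,b}$ be the probability that $a$ and $b$ are the two ends of a path, and put $q_a=\sum_{b\ne a}q_{a,b}$.

**Lemma 4.** *We have $q_a=\frac12\big(1-(\mathbb E\sigma_a)^2\big)$, and $|\operatorname{Cov}(\sigma_a,\sigma_b)|=2q_{a,b}$ for $a\ne b$.*

*Proof.* The first identity follows from $q_a=\Pr[\sigma_a\ne\sigma_a']$. For the second, write
$$2\operatorname{Cov}(\sigma_a,\sigma_b)=\mathbb E\big[(\sigma_a-\sigma'_a)(\sigma_b-\sigma'_b)\big].$$
Switching the path that ends at $a$ preserves the probability of $(M,M')$. If $b$ is not its other end, the switch changes the sign of the product, so these terms cancel. If $b$ is its other end, the product is $-4$ when $a$ and $b$ lie on the same side of $G$, and $4$ otherwise. ∎

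### 4.2 An entropy inequality

The next proposition says that if there are few routings, then the other end of a path is easy to predict. It uses the functions
$$\beta(x)=-x\ln x+(1-x)\ln(1-x),\qquad \kappa(x)=x(1-x)\ln\frac{1-x}{x},$$
extended by continuity to $[0,1]$.

We need the Schrijver–Gurvits inequality [11, 6] in the following form. Let $x$ be a non-negative edge weighting of a bipartite graph, with sum $1$ at every node. Then
$$\ln(\text{number of perfect matchings})\ \ge\ \sum_e\beta(x_e).\tag{4}$$
We also need the fact, proved in Appendix A, that every probability vector $(x_e)$ satisfies
$$\sum_e\kappa(x_e)\le2\sum_e\beta(x_e).\tag{5}$$

**Proposition 4.** *For any positive weights $\lambda$,*
$$\sum_a\sum_{b\ne a}q_{a,b}\ln\frac{q_a}{q_{a,b}}\ \le\ 8\ln(2^tF).\tag{6}$$

*Proof.* Attach a half-edge to each terminal, and regard it as part of $M$ when the terminal is uncovered. Let $x_e=\Pr[e\in M]$ for edges and half-edges. These numbers sum to $1$ at every node.

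*Doubling.* Take two copies of $G$, exchange the sides of the second, and join corresponding half-edges. The resulting bipartite graph has $\sum f(X,Y)^2\le4^tF^2$ perfect matchings. Apply (4) with $x$ on both copies. Since every edge has two ends and there are two copies, we obtain
$$\sum_{v\in G}\sum_{e\ni v}\beta(x_e)\le2\ln(2^tF).\tag{7}$$

*A random walk.* Consider a walk that enters $G$ by the half-edge of $a$. After entering a node by $e$, it leaves by $e'\ne e$ with probability $x_{e'}/(1-x_e)$. It stops when it leaves by a half-edge. The walk is well defined, because every edge or half-edge it uses has $0<x_e<1$.

Let $p_a(\Pi)$ be the probability that the walk follows the path $\Pi$ and then stops. Let $p_{a,b}$ be the probability that it stops at $b$, so that $\sum_bp_{a,b}\le1$.

If $a$ is an end of a path $\Pi_a$ of $M\triangle M'$, put $L_a=-\ln p_a(\Pi_a)$. Otherwise put $L_a=0$. By the log-sum inequality,
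$$\mathbb EL_a\ \ge\ \sum_{b\ne a}q_{a,b}\ln\frac1{p_{a,b}}\ \ge\ \sum_{b\ne a}q_{a,b}\ln\frac{q_a}{q_{a,b}}.\tag{8}$$

*Summing over nodes.* The paths of $M\triangle M'$ are node-disjoint, and $\sum_aL_a$ counts each of them once in each direction. Suppose that $M$ and $M'$ use different edges or half-edges $e,e'$ at a node $v$. If $v$ lies on a path, it contributes
$$\ln\frac{1-x_e}{x_{e'}}+\ln\frac{1-x_{e'}}{x_e}.$$
This quantity is non-negative, so we get an upper bound by counting it for nodes on cycles too. The pair $(e,e')$ has probability $x_ex_{e'}$. Hence
$$\sum_a\mathbb EL_a\ \le\ 2\sum_v\ \sum_{\substack{e,e'\ni v\\ e\ne e'}}x_ex_{e'}\ln\frac{1-x_e}{x_{e'}}\ =\ 2\sum_v\sum_{e\ni v}\kappa(x_e).$$
Together with (5), (7) and (8), this proves (6). ∎

On the other hand, few routings force the signs $\sigma_a$ to be nearly independent. By Lemma 4, the other end of a path is then hard to predict.

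**Theorem 1.** *Let $\delta=1/2000$. Every completion network of order $t$, and in particular every superconcentrator with $t$ sources and $t$ sinks, satisfies*
$$F\ \ge\ \frac{e^{\delta^2t}}{2t+1}.$$
*If the network is balanced, then also $F\ge2^{-t}(2t-1)^{t/8}$.*

*Proof.* Suppose that $(2t+1)F<e^{\delta^2t}$, and take $\lambda=1$. There are at least $\binom{2t}{t}\ge4^t/(2t+1)$ routings in total. So the law of $\sigma$ has density at most $e^{\delta^2t}$ with respect to the uniform law on $\{-1,1\}^{2t}$.

Let $\Phi$ be a function that, under the uniform law, is a sum of at most $2t$ independent uniform signs. By Jensen's inequality and $\cosh\delta\le e^{\delta^2/2}$,
$$\delta\,\mathbb E\Phi(\sigma)\le\ln\mathbb Ee^{\delta\Phi(\sigma)}\le2\delta^2t,\qquad\text{so}\qquad\mathbb E\Phi(\sigma)\le2\delta t.\tag{9}$$
Taking $\Phi=\sum_a\pm\sigma_a$ gives $\sum_a|\mathbb E\sigma_a|\le2\delta t$. By Lemma 4,
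$$\sum_aq_a\ge(1-\delta)t .$$

Let $T$ be a spanning tree on the terminals of maximal weight for $(q_{a,b})$. Under the uniform law, the products $\sigma_a\sigma_b$ for $ab\in T$ are independent signs. So (9) gives $\sum_{ab\in T}|\mathbb E\sigma_a\sigma_b|\le2\delta t$. Rooting $T$ assigns each edge to a different endpoint, so also $\sum_{ab\in T}|\mathbb E\sigma_a||\mathbb E\sigma_b|\le2\delta t$.

Each terminal $a$ is incident to an edge of $T$ of weight $q_a^*=\max_bq_{a,b}$. By Lemma 4,
$$\sum_aq_a^*\le2\sum_{ab\in T}q_{a,b}=\sum_{ab\in T}|\operatorname{Cov}(\sigma_a,\sigma_b)|\le4\delta t .$$
By the log-sum inequality, the left side of (6) is at least
$$\sum_aq_a\ln\frac{q_a}{q_a^*}\ \ge\ (1-\delta)\,t\,\ln\frac{1-\delta}{4\delta}\ >\ 6.2\,t .$$
The right side is at most $8(\ln2+\delta^2)t<5.6\,t$. This contradiction proves the first bound.

If the network is balanced, take the weights of Definition 2. The pair $(X,Y)$ is then uniformly distributed. Equivalently, $X$ together with $J\setminus Y$ is a uniform $t$-subset of the $2t$ terminals. Thus $\mathbb E\sigma_a=0$ and $|\operatorname{Cov}(\sigma_a,\sigma_b)|=1/(2t-1)$. By Lemma 4, the left side of (6) equals $t\ln(2t-1)$, which gives the second bound. ∎

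### 4.3 Main result

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ with the following property. If $n_0\le n\le m$, every squared formulation of size $N\le2^{n/33}$ has redundancy*
$$R\ge2^{cn},$$
*and $R\ge n^{n/100}$ if it is uniform.*

*Moreover, for all $16\le n\le m$, every one-to-one formulation satisfies $N^2\ge\binom{k}{\lfloor k/2\rfloor}$, where $k=\lfloor n/16\rfloor$.*

*Proof.* Since $\binom{k}{\lfloor k/2\rfloor}\ge2^k/(k+1)$, the bound $N\le2^{n/33}$ implies (1) for large $n$. Proposition 3 then gives a completion network of order $t=\lfloor n/6\rfloor$ with $F\le R^2$. By Theorem 1, $R^2\ge e^{\delta^2t}/(2t+1)$, so $c=10^{-8}$ works for large $n$.

If the formulation is uniform, the network is balanced, and
$$R\ge2^{-t/2}(2t-1)^{t/16}=n^{(1/96-o(1))n}.$$

Finally, if $R=1$ and (1) holds, then $F=1$ with $t\ge2$, contrary to Example 1. ∎

The uniform case can also be stated in terms of polynomials. Let $\operatorname{per}^*_n=\sum_\mu\prod_{(i,j)\in\mu}x_{i,j}$ be the generating polynomial of the $\epsilon$-assignments for $m=n$, known as the partial permanent.

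**Corollary 1.** *Consider square matrices whose entries are $0$, $1$ or variables $x_{i,j}$. The polynomial $n!\cdot\operatorname{per}^*_n$ is the permanent of such a matrix of size $2n$. For large $n$ and any integer $1\le K<n^{n/100}$, such a matrix with permanent $K\cdot\operatorname{per}^*_n$ has size greater than $2^{n/33}$.*

*Proof.* For the first claim, take the matrix of Proposition 1(3). Put $x_{i,j}$ in the substitution block, $0$ in the forbidden entries and $1$ elsewhere.

For the second, forbid the entries $0$, give cost $0$ to the entries $1$, and replace $x_{i,j}$ by $c_{i,j}-c_{i,\epsilon}-c_{\epsilon,j}$. Add $A_\epsilon(\emptyset,\mathbf C)$ to the first row. This is a uniform formulation of redundancy $K$, so Theorem 2 applies. ∎

## Conclusion

The redundant completions observed in [1] occur in every squared formulation of subexponential size. For $m=O(n)$, a matrix of linear size can lower the redundancy from $n!$ to $2^{O(n)}$, and no matrix of subexponential size can lower it to $2^{o(n)}$. If all $\epsilon$-assignments must be represented equally often, the best redundancy at subexponential size is $n^{\Theta(n)}$. A compact, cost-independent model that lists each $\epsilon$-assignment once must therefore leave the square assignment problem, as the model of Bougleux and Brun does.

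We have not optimized the constants. For non-uniform formulations with $m$ much larger than $n$, a gap remains between our lower bound and our constructions.

## Appendix A. Proof of inequality (5)

Let $\psi=2\beta-\kappa$. Then $\psi(0)=0$ and $\psi(1-x)=-\psi(x)$. With $z=(1-x)/x$, differentiation gives
$$\beta''=-(z-1/z),\qquad\kappa''=\beta''-2\ln z,\qquad\psi''=2\ln z-(z-1/z).$$
Thus $\psi''\le0$ on $(0,\frac12]$. Since $\psi'$ is symmetric about $\frac12$, it is a non-decreasing function of $|x-\frac12|$.

Fix $y\in(0,1)$ and consider $x\mapsto\psi(x)+\psi(y)-\psi(x+y)$ on $[0,1-y]$. This function is non-decreasing up to $x=(1-y)/2$ and non-increasing afterwards. It vanishes at both ends, so it is non-negative. Hence $\psi$ is subadditive, and every probability vector satisfies $\sum_e\psi(x_e)\ge\psi(1)=0$. ∎
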